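\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\pagestyle{plain}

\title{Capacity of Verifiable Single-Server Private Information Retrieval with Coded Side Information Containing the Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies one-round private information retrieval from a single server that may return a wrong answer. The server stores $K$ messages, and the user holds one secret random linear combination of $M\geq 2$ of them, including the message it wants. With an honest server, the capacity is known to be $1$ for $M\in\{2,K\}$ and $1/2$ otherwise. We ask whether the same linear combination can also be used to detect cheating. The server is computationally unbounded but does not see whether the user accepts. The probability of undetected cheating must vanish, which forces the field size to grow. We prove that verification does not reduce the capacity. On the other hand, if the answer must be linear over the field of coefficients, the capacity falls to $1/\lceil K/2\rceil$, except when $M=3$ and $K\equiv 2 \pmod 4$, where it is $1/(K/2+1)$. For scalar-linear answers it is $1/K$. Nonlinear protocols thus outperform all linear protocols by a factor proportional to the number of messages.
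\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user fetches one of $K$ messages while hiding which one it wants. With a single server and information-theoretic privacy, all $K$ messages have to be downloaded~\cite{CGKS}. The cost is lower if there are several non-colluding servers~\cite{SJ}, or if the user holds side information that the server cannot identify~\cite{KGHES}. Heidarzadeh, Kazemi, and Sprintson~\cite{HKS18,HKS21} introduced PIR with coded side information (PIR-CSI), in which the user holds one random linear combination of $M$ messages. They showed that if the demand is among these $M$ messages, then a download of one or two messages is enough, however large $K$ is. The variant in which the identities of the $M$ messages must also be hidden is treated in~\cite{HKS21,LJ}. All of these works assume that the server answers correctly.

Wrong answers have been considered in other settings. With several servers, some of them honest, errors can be corrected~\cite{BU} or detected~\cite{KZ,KDKW,KDKWZ}, and the relative download overhead of detection can be made to vanish for long messages~\cite{KDKWZ}. Other schemes rely on computational assumptions, together with a digest of the database or a preprocessing phase designed for verification~\cite{CNCWF,dCL,Crust}.

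In this paper, we ask whether the user of~\cite{HKS18} can verify the answer with nothing more than it already has. Its side information is a checksum of the database with secret coefficients, so a user who downloads everything can test what it receives. The efficient protocols of~\cite{HKS18}, however, spend the whole checksum on decoding, and leave nothing against which the answer could be tested. The question is whether one linear combination can serve both purposes at once. To our knowledge, it has not been studied before.

\subsection{Main Contributions}

We consider one-round protocols in which the demand contributes to the side information and the probability of accepting a wrong message tends to zero. For all $2\leq M\leq K$, we determine the capacity, the linear capacity, and the scalar-linear capacity. The capacity is the same as with an honest server. Verification adds to the download a number of bits proportional to $K$, and we show that such a term is unavoidable. In contrast, a protocol whose answer is linear over the field of coefficients must download half of the database, even if it splits the messages into arbitrarily many pieces. A scalar-linear protocol must download all of it. With an honest server, the three capacities coincide~\cite{HKS21}.

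The nonlinear protocol appends a short tag of every message to the answers of~\cite{HKS18}. The tag is a polynomial of the kind used by Dvir and Lovett~\cite{DL} to construct subspace evasive sets, and its role is close to that of an algebraic manipulation detection code~\cite{CDFPW}. As in~\cite{KDKW}, the verification key is a secret scalar that multiplies the demand. The converse for linear protocols rests on a forgery built from the kernel of the answer, and the matching protocols verify the answer by polynomial division. An advantage of nonlinear codes against an adversary was found earlier in network coding~\cite{KTT}.

\section{Problem Formulation}\label{sec:PF}

Let $2\leq M\leq K$ and $m\geq 1$ be integers, and let $q$ be a prime power. We write $[K]\triangleq\{1,\dots,K\}$, and denote the unit vectors by $e_i$, the all-one vector by $\one$, and the span over $\F$ by $\langle\cdot\rangle$. The \emph{weight} of a vector is the size of its support. Logarithms are to base $2$.

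The server stores $X=(X_1,\dots,X_K)$. The messages $X_i$ are independent and uniform over $\F^m$, so each has entropy $L\triangleq m\log q$. For $b\in\F^K$ and a database $x\in(\F^m)^K$, let $b\cdot x\triangleq\sum_i b_ix_i$. Define
\[
\mathcal{P}\triangleq\{(w,c)\in[K]\times\F^K:\ c\text{ has weight }M,\ c_w\neq 0\}.
\]
The \emph{demand index} $\bW$ and the \emph{coefficient vector} $\bc$ form a pair that is uniform over $\mathcal{P}$ and independent of $X$. The user knows $\bW$, $\bc$, and the \emph{side information} $Y\triangleq\bc\cdot X$. The server knows $X$ and the protocol, but not $(\bW,\bc)$. This is Model~II of~\cite{HKS18}.

The user sends a query $\bQ$ from a finite set. As in~\cite{HKS21,LJ}, the query is a stochastic function of $(\bW,\bc)$ and does not depend on the messages. An honest server returns $A=f_{\bQ}(X)$, where the functions $f_Q$ are part of the protocol. The user's output $\hat{X}\in\F^m\cup\{\perp\}$ is a function of $\bW,\bc,\bQ,Y$ and the received answer, where $\perp$ stands for rejection. For $0<\delta<1$, a \emph{$\delta$-verifiable protocol} satisfies three conditions.

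\subsubsection*{Privacy condition} $\bQ$ is independent of $\bW$.

\subsubsection*{Recoverability condition} If the user receives $A$, then $\hat{X}=X_{\bW}$.

\subsubsection*{Verifiability condition} If the user receives any stochastic function of $(\bQ,X)$ in place of $A$, then
\[
\mathbb{P}\big(\hat{X}\notin\{X_w,\perp\}\mid \bW=w\big)\leq\delta\quad\text{for all } w\in[K].
\]

As in~\cite{KZ,KDKW}, privacy is a property of the query. We assume that the server is not told whether the user rejects, and we make no claim about the selective-failure attacks considered in~\cite{CNCWF}.

The \emph{rate} of a protocol is $L/H(A|\bQ)$. A protocol is \emph{linear} if every $f_Q$ is an $\F$-linear function of the $mK$ symbols of the database. It is \emph{scalar-linear} if every $f_Q(X)$ is a list of combinations $b\cdot X$ with $b\in\F^K$. The decoder is unrestricted in both cases. The \emph{capacity} $C$ is the supremum of all $R$ such that, for every $\delta>0$, there is a $\delta$-verifiable protocol of rate at least $R$ for some $q$ and $m$. The \emph{linear capacity} $C_{\mathrm{lin}}$ and the \emph{scalar-linear capacity} $C_{\mathrm{sca}}$ are defined in the same way over the corresponding protocols.

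We consider only queries $Q$ of positive probability. We call $c$ \emph{admissible} for $(Q,w)$ if the triple $(Q,w,c)$ has positive probability. By the privacy condition, every pair $(Q,w)$ has an admissible vector, and conditioning on $\bW=w$ does not change the distribution of $\bQ$. The recoverability condition gives the following property, on which all of our attacks are based.
\begin{itemize}
\item[(P)] Let $c$ be admissible for $(Q,w)$, and let $x$ be any database, not necessarily the true one. If the user with $(Q,w,c)$ holds the value $c\cdot x$ and receives $f_Q(x)$, then it outputs $x_w$.
\end{itemize}

This property explains two features of the formulation. First, the demand has to contribute to the side information: if $c_w=0$, as in Model~I of~\cite{HKS18}, then a server that alters only $X_w$ is never caught. Second, the field has to grow. Suppose that the server adds some $\Delta\neq0$ to $X_w$, adds independent uniform multiples of $\Delta$ to the other messages, and answers for the altered database. With probability $1/q$ this database is consistent with $Y$, and so $\delta\geq 1/q$.

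\section{Main Results}

Theorem~\ref{thm:general} concerns general protocols, and Theorem~\ref{thm:linear} concerns linear and scalar-linear protocols. They are proved in Sections~\ref{sec:general} and~\ref{sec:linear}, respectively.

\begin{theorem}\label{thm:general}
Let $2\leq M\leq K$. Let $d=1$ if $M\in\{2,K\}$, and $d=2$ otherwise. Then
\[
C=\frac1d.
\]
More precisely, every $\delta$-verifiable protocol satisfies
\begin{equation}\label{eq:lower}
H(A|\bQ)\geq dL+\max\Big\{0,\ (K-2d)\log\frac{1}{2\delta}-3d\Big\},
\end{equation}
and for every $m$ and every $q\geq 4m/\delta$ there is a $\delta$-verifiable protocol with
\begin{equation}\label{eq:upper}
H(A|\bQ)\leq dL+K\log\Big\lceil\frac{4m}{\delta}\Big\rceil .
\end{equation}
\end{theorem}

The last term of~\eqref{eq:upper} is at most $K\log q=(K/m)L$, so the value of $C$ follows by letting $m$ grow. This value is the honest-server capacity of~\cite[Theorem~2]{HKS18}. The terms added to $dL$ in the two bounds are both $(1+o(1))K\log(1/\delta)$ when $K\to\infty$, $\delta\to0$, and $\log m=o(\log(1/\delta))$.

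\begin{theorem}\label{thm:linear}
Let $2\leq M\leq K$. Then $C_{\mathrm{sca}}=1/K$ and $C_{\mathrm{lin}}=1/r(K,M)$, where
\[
r(K,M)\triangleq
\begin{cases}
K/2+1, & M=3 \text{ and } K\equiv 2\pmod 4,\\
\lceil K/2\rceil, & \text{otherwise}.
\end{cases}
\]
Moreover, for all $q$, $m$, and $\delta$, every $\delta$-verifiable linear protocol satisfies $H(A|\bQ)\geq(\frac12-\delta)KL$.
\end{theorem}

In the converse, we show that a linear answer is open to forgery unless it leaves at most half of the database undetermined. In the achievability part, we reduce the problem to finding certain spaces of polynomial vectors, and we construct these spaces.

The gap is already large for finite parameters. Take $K=2^{14}$, $m=2^{20}$, $q=2^{61}-1$, and $\delta=2^{-38}$. For any $M$, the protocol of Theorem~\ref{thm:general} downloads less than $2.02$ messages, whereas every linear protocol downloads more than $8000$.

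\section{General Protocols}\label{sec:general}

\subsection{Proof of Converse for Theorem~\ref{thm:general}}

For a query $Q$ and an answer $a$, let $F_w(Q,a)\triangleq\{x_w: f_Q(x)=a\}$ be the set of values of message $w$ that are consistent with $a$. Define
\[
p_w(Q)\triangleq q^{-m}\,\mathbb{E}\,|F_w(Q,f_Q(X))|\leq 1.
\]
The first lemma states that the answer must rule out most values of every message.

\begin{lemma}\label{lem:density}
In a $\delta$-verifiable protocol, $\mathbb{E}\,p_w(\bQ)\leq 2\delta$ for all $w\in[K]$.
\end{lemma}

\begin{proof}
Let the server send $a=f_{\bQ}(X')$, where $X'$ is an independent copy of $X$. Condition on $(\bQ,\bW,\bc)=(Q,w,c)$ and on $X'$. By (P), for each $\xi\in F_w(Q,a)$ there is a value of $Y$ at which the user outputs $\xi$. These values are distinct, since they lead to distinct outputs. The vectors $c$ and $e_w$ are linearly independent, so $Y$ and $X_w$ are independent and uniform. The user therefore outputs a wrong message with probability at least $|F_w(Q,a)|\,q^{-m}(1-q^{-m})$. Averaging gives $(1-q^{-m})\,\mathbb{E}\,p_w(\bQ)\leq\delta$.
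\end{proof}

\begin{lemma}\label{lem:conv1}
Every $\delta$-verifiable protocol satisfies~\eqref{eq:lower}.
\end{lemma}

\begin{proof}
Fix $Q$. For each $w$, choose an admissible vector $c^w$, and let $S_w$ be its support. We first show, along the lines of the converse in~\cite{HKS18}, that there is a set $I$ of $d$ indices such that the vectors $e_w$, $w\in I$, are linearly independent modulo $U\triangleq\langle c^w:w\in I\rangle$.

For $d=1$ any index will do. Let $3\leq M\leq K-1$, and suppose that no pair $\{w,w'\}$ works. Then a nontrivial combination of $c^w$ and $c^{w'}$ vanishes outside $\{w,w'\}$. Both of its coefficients are nonzero because $M\geq3$. Hence
\[
S_w\setminus\{w,w'\}=S_{w'}\setminus\{w,w'\}\quad\text{for all } w\neq w'.
\]
Take any $w$, any $w'\in S_w\setminus\{w\}$, and any $w''\notin S_w$. All supports have size $M$. The pair $\{w,w'\}$ thus gives $S_{w'}=S_w$, and the pair $\{w',w''\}$ then gives $S_{w''}=(S_w\setminus\{w'\})\cup\{w''\}$. But the pair $\{w,w''\}$ gives $w'\in S_{w''}$, which is a contradiction.

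Choose $J\subseteq[K]\setminus I$ such that the vectors $e_j$, $j\in I\cup J$, form a basis modulo $U$. Then $|J|=K-d-\dim U\geq K-2d\geq 0$. The answer and the combinations $b\cdot X$, $b\in U$, determine the messages indexed by $I$. Together with the messages indexed by $J$, they determine $X$. By Jensen's inequality, $H(X_j|f_Q(X))\leq L+\log p_j(Q)$. Thus,
\begin{align*}
H(f_Q(X))&=KL-H(X|f_Q(X))\\
&\geq KL-L\dim U-\sum_{j\in J}\big(L+\log p_j(Q)\big)
= dL+\sum_{j\in J}\log\frac1{p_j(Q)}.
\end{align*}
Every term of the last sum is nonnegative. This gives $H(A|\bQ)\geq dL$, and settles the case $K=2d$. Otherwise, let $K'\triangleq K-2d$, and keep $K'$ of the terms. By convexity, their sum is at least $K'\log\big(K'/\sum_{j\in[K]}p_j(Q)\big)$. Averaging over $Q$, and using convexity and Lemma~\ref{lem:density}, we obtain
\[
H(A|\bQ)\geq dL+K'\log\frac{K'}{2K\delta}.
\]
Finally, $K'\log(K/K')\leq 2d\log \mathrm{e}<3d$.
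\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:general}}

We first dispose of the privacy condition by a random relabeling and rescaling of the messages. Random relabeling is used in a similar way in~\cite{KHSK}.

A \emph{template} consists of one function $f$ of the database and, for each $w\in[K]$, a random vector $c^w$ with $(w,c^w)\in\mathcal{P}$ and a decoder. The decoder is given $c^w$, the value $y=c^w\cdot x$, and an answer. It must output $x_w$ when the answer is $f(x)$. The template has \emph{error at most $\delta$} if, for every fixed $x$, $w$, and answer, the output lies outside $\{x_w,\perp\}$ with probability at most $\delta$ over $c^w$.

\begin{lemma}\label{lem:template}
A template with error at most $\delta$ yields a $\delta$-verifiable protocol with $H(A|\bQ)=H(f(X))$. The protocol is linear if $f$ is linear.
\end{lemma}

\begin{proof}
Let $g$ consist of a permutation $\pi$ of $[K]$ and scalars $\omega_1,\dots,\omega_K\in\F^\times$. Define $(gx)_i\triangleq\omega_ix_{\pi(i)}$. For $b\in\F^K$, let $b^g$ have the entry $b_i\omega_i$ in position $\pi(i)$, so that $b\cdot(gx)=b^g\cdot x$.

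Draw $w$ uniformly, draw $c^w$ as in the template, and draw $g$ uniformly and independently of both. Then $(\pi(w),(c^w)^g)$ is uniform over $\mathcal{P}$. The user samples $(g,w,c^w)$ conditionally on this pair being equal to $(\bW,\bc)$, so the triple has exactly the joint distribution just described. It sends $\bQ=g$, the server answers $f(gX)$, and the user applies decoder $w$ with $y=Y=c^w\cdot(gX)$. Unless the decoder rejects, the user divides the result by $\omega_w$. For an honest answer, this gives $X_{\bW}$.

Given $g$, the index $\bW=\pi(w)$ is uniform, so the privacy condition holds. Given $(g,\bW,X)$, the vector $c^w$ has its template distribution, so the verifiability condition holds. Lastly, $gX$ has the same distribution as $X$.
\end{proof}

Let $N\triangleq\lceil 4m/\delta\rceil$, so that $4\leq N\leq q$. Split $\F$ into $N$ parts, each of size at most $\lceil q/N\rceil$. The \emph{tag} of a message $\xi=(\xi_1,\dots,\xi_m)$ is the index of the part that contains
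\[
h(\xi)\triangleq\xi_1+\xi_2^2+\dots+\xi_m^m.
\]

\subsubsection*{Select-and-Tag Template} The template has four steps.

\textit{Step 1:} Fix $d$ vectors in $\{0,1\}^K$, and assign one of them, $v^w$, to each $w\in[K]$. The four cases correspond to those in~\cite{HKS18}.
\begin{itemize}
\item For $M=2$, let $v^w=e_1$.
\item For $3\leq M\leq K/2+1$, take two vectors of weight $M-1$ with disjoint supports. Let $v^w$ be one that is zero at $w$.
\item For $K/2+1<M\leq K-1$, take two vectors of weight $M$ whose supports cover $[K]$. Let $v^w$ be one that is nonzero at $w$.
\item For $M=K\geq3$, let $v^w=\one$.
\end{itemize}

\textit{Step 2:} Let $j(w)=w$, except that $j(1)=2$ when $M=2$. Let $c^w=v^w+\lambda e_{j(w)}$, where $\lambda$ is uniform over $\F\setminus\{0,-1\}$. In every case, $(w,c^w)\in\mathcal{P}$.

\textit{Step 3:} The answer $f(x)$ consists of $v\cdot x$ for each of the $d$ vectors $v$, and of the tags of all $K$ messages.

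\textit{Step 4:} Let $a$ be the value received for $v^w\cdot x$. Decoder $w$ computes $\xi=(y-a)/\lambda$, and rejects unless the tag of $\xi$ equals the tag received for message $j(w)$. It then outputs $\xi$ if $j(w)=w$, and outputs $a$ in the exceptional case.

\begin{lemma}\label{lem:tag}
The Select-and-Tag template has error at most $\delta$, and $H(f(X))\leq dL+K\log N$.
\end{lemma}

\begin{proof}
The entropy bound follows from Step~3. Fix $x$, $w$, and the received answer, and write $a=v^w\cdot x-\Delta$. Then $\xi=x_{j(w)}+\Delta/\lambda$. If $\Delta=0$, the output is $x_w$ or $\perp$, and it is $x_w$ when the tags are correct.

Suppose that $\Delta\neq0$, and let $i$ be the last position at which $\Delta$ is nonzero. Then $h(x_{j(w)}+s\Delta)$ is a polynomial in $s$ of degree exactly $i$, where $1\leq i\leq m$. It takes each value at most $m$ times. The received tag is therefore matched for at most $m\lceil q/N\rceil\leq 2mq/N$ values of $\lambda$. Since $\lambda$ is uniform over $q-2\geq q/2$ values, the decoder accepts with probability at most $4m/N\leq\delta$.
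\end{proof}

Lemmas~\ref{lem:template} and~\ref{lem:tag} give~\eqref{eq:upper}, and Theorem~\ref{thm:general} is proved.

\begin{remark}
This construction also marks the limits of Theorem~\ref{thm:linear}. With a second round, linear tags suffice. After receiving $a$, the user sends a uniformly random linear form to be used as the tag, and the error is at most $1/q+1/(q-2)$. Also, if $q$ is a large power of a fixed prime $p$, the tag $\sum_i\xi_i^{p^{i-1}}$ is linear over $\mathbb{F}_p$ and gives error at most $p^{m-1}/(q-2)$ by the same proof. (Answers that are linear over a subfield are used for another purpose in~\cite{LJ}.) When $q$ is prime, Theorem~\ref{thm:linear} applies to every additive answer.
\end{remark}

\section{Linear Protocols}\label{sec:linear}

\subsection{Proof of Converse for Theorem~\ref{thm:linear}}

A scalar-linear answer either determines $X_w$ or is independent of it, and in the second case $p_w(Q)=1$. By Lemma~\ref{lem:density}, each message is determined with probability at least $1-2\delta$. Thus $H(A|\bQ)\geq(1-2\delta)KL$, and $C_{\mathrm{sca}}\leq1/K$.

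Now consider a $\delta$-verifiable linear protocol. For a query $Q$ and a subspace $B\subseteq\F^K$, define
\[
\varphi(B)\triangleq\frac1L\,H\big((b\cdot X)_{b\in B}\mid f_Q(X)\big).
\]
Note that $H(f_Q(X))=(K-\varphi(\F^K))L$. By the recoverability condition, if $c$ is admissible for $(Q,w)$, then
\begin{equation}\label{eq:step}
\varphi(B+\langle e_w,c\rangle)\leq\varphi(B)+1 .
\end{equation}

Let $\eta>0$. For each $(Q,w)$, let $\mathcal{A}_w$ be a set of admissible vectors with $\mathbb{P}(\bc\in\mathcal{A}_w\mid\bQ=Q,\bW=w)\geq\eta$. We specify $\eta$ and these sets later. We say that $w$ is \emph{exposed} by $Q$ if there is a subspace $B$ such that
\[
\mathcal{A}_w\subseteq B+\langle e_w\rangle\quad\text{and}\quad\varphi(B+\langle e_w\rangle)>\varphi(B).
\]

\begin{lemma}\label{lem:exposed}
Each $w\in[K]$ is exposed by $\bQ$ with probability at most $2\delta/\eta$.
\end{lemma}

\begin{proof}
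Suppose that $Q$ exposes $w$ through $B$. Then $X_w$ is not a function of $f_Q(X)$ and $(b\cdot X)_{b\in B}$. By linearity, there is a database $z$ such that
\[
f_Q(z)=0,\qquad b\cdot z=0\ \text{ for all } b\in B,\qquad \Delta\triangleq z_w\neq0 .
\]
On such a query, the server draws $\theta$ uniformly from $\F^K$ and sends $f_Q(X+\theta\Delta)$, where $\theta\Delta\triangleq(\theta_1\Delta,\dots,\theta_K\Delta)$.

Suppose that the user has demand index $w$ and coefficient vector $c\in\mathcal{A}_w$. Write $c=b+\lambda e_w$ with $b\in B$, so that $c\cdot z=\lambda\Delta$. Here $\lambda\neq0$, since otherwise the databases $0$ and $z$ would contradict (P). Let
\[
x\triangleq X+\theta\Delta-\frac{\sum_ic_i\theta_i}{\lambda}\,z .
\]
Then $f_Q(x)$ is the answer that was sent, and $c\cdot x=Y$. By (P), the user outputs
\[
x_w=X_w+\Big(\theta_w-\frac1\lambda\sum_ic_i\theta_i\Big)\Delta .
\]
As $M\geq2$, the coefficient of $\Delta$ is a nonzero linear form in $\theta$. The output is therefore wrong with probability $1-1/q\geq1/2$. It follows that $\delta\geq(\eta/2)\,\mathbb{P}(\bQ\text{ exposes }w)$.
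\end{proof}

\begin{lemma}\label{lem:greedy}
If $Q$ exposes exactly $k$ indices, then for every subspace $B$,
\[
\varphi(\F^K)\leq\varphi(B)+\Big\lfloor\frac{K-\dim B+k}{2}\Big\rfloor .
\]
\end{lemma}

\begin{proof}
Start with $B'=B$. As long as $B'\neq\F^K$, pick $w$ with $e_w\notin B'$, and enlarge $B'$ as follows.
\begin{itemize}
\item[(i)] If some $c\in\mathcal{A}_w$ lies outside $B'+\langle e_w\rangle$, add $e_w$ and $c$. The dimension grows by $2$, and by~\eqref{eq:step}, $\varphi$ grows by at most $1$.
\item[(ii)] Otherwise, add $e_w$. The dimension grows by $1$. The value of $\varphi$ is unchanged if $w$ is not exposed, and grows by at most $1$ if it is.
\end{itemize}
Let $n_1$ be the number of steps of type (i), and $n_2$ the number of steps of type (ii) with $w$ exposed. Then $2n_1\leq K-\dim B$. Also $n_2\leq k$ and $2n_1+n_2\leq K-\dim B$, as no index is picked twice. The total growth of $\varphi$ is at most the integer $n_1+n_2$, and $2(n_1+n_2)\leq K-\dim B+k$.
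\end{proof}

Let $\mathcal{A}_w$ consist of all admissible vectors, so that $\eta=1$. Lemma~\ref{lem:greedy} with $B=\{0\}$ gives $H(f_Q(X))\geq\lceil (K-k)/2\rceil L$, and by Lemma~\ref{lem:exposed} the mean of $k$ is at most $2K\delta$. Hence
\[
H(A|\bQ)\geq\Big(\frac12-\delta\Big)KL\qquad\text{and}\qquad H(A|\bQ)\geq\Big(\Big\lceil\frac K2\Big\rceil-2K\delta\Big)L .
\]
This proves the last claim of Theorem~\ref{thm:linear}, and shows that $C_{\mathrm{lin}}\leq 1/\lceil K/2\rceil$. Only the exceptional case is left.

\begin{lemma}\label{lem:three}
If $M=3$ and $K\equiv2\pmod 4$, then $H(A|\bQ)\geq(1-2K^3\delta)(K/2+1)L$.
\end{lemma}

\begin{proof}
Let $S_w$ be a most likely support of $\bc$ given $(Q,w)$, and let $\mathcal{A}_w$ consist of the admissible vectors with this support. We may take $\eta=K^{-2}$. By Lemma~\ref{lem:exposed}, with probability at least $1-2K^3\delta$ the query exposes no index. Fix such a query. It suffices to show that $\varphi(\F^K)\leq K/2-1$.

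Suppose not. By Lemma~\ref{lem:greedy} and because $K$ is even, no subspace of dimension $3$ has $\varphi\leq1$, and no subspace of dimension $5$ has $\varphi\leq2$. We deduce in three steps that $4$ divides $K$.

First, let $i\neq j$ and $c\in\mathcal{A}_i$. The space $\langle e_i,c,e_j\rangle$ has dimension $3$, since $c$ has weight $3$. If it contained $\mathcal{A}_j$, then, as $j$ is not exposed, it would have $\varphi=\varphi(\langle e_i,c\rangle)\leq1$. Thus
\begin{equation}\label{eq:notin}
\mathcal{A}_j\not\subseteq\langle e_i,c,e_j\rangle .
\end{equation}
In particular $S_i\neq S_j$, since otherwise $\langle e_i,c,e_j\rangle$ would contain every vector supported on $S_j$.

Second, we show that $G_w\triangleq\bigcup_{i\in S_w}S_i$ has exactly four elements. Let $S_w=\{w,i,j\}$. By~\eqref{eq:notin}, there are $c\in\mathcal{A}_i$ and $c'\in\mathcal{A}_j$ such that $E\triangleq\langle e_i,c,e_j,c'\rangle$ has dimension $4$. By~\eqref{eq:step}, $\varphi(E)\leq2$. Since $\mathcal{A}_w\subseteq E+\langle e_w\rangle$ and $w$ is not exposed, $\varphi(E+\langle e_w\rangle)\leq2$ as well. This space cannot have dimension $5$, so $e_w\in E$. Hence $E$ has dimension $1$ modulo $\langle e_w,e_i,e_j\rangle$, and the restrictions of $c$ and $c'$ to $[K]\setminus S_w$ are linearly dependent. Both are nonzero, as $S_i$ and $S_j$ differ from $S_w$. Therefore $S_i\setminus S_w=S_j\setminus S_w$. If this set had two elements, then $c$ and $c'$ would both vanish at $w$, contradicting $e_w\in E$. So it has one element, and $|G_w|=4$.

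Third, let $i\in S_w\setminus\{w\}$. By the second step, $S_i\cap S_w=\{i,i'\}$ for some $i'\neq i$. The sets $S_i$ and $S_{i'}$ are distinct $3$-subsets of $G_w$. Hence $G_i\supseteq S_i\cup S_{i'}=G_w$, that is, $G_i=G_w$. Applying this fact twice shows that $G_l=G_w$ for every $l\in G_w$. Since $w\in G_w$, the distinct sets $G_w$ partition $[K]$ into parts of size $4$. This contradicts $K\equiv2\pmod4$.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:linear}}

In the scalar-linear case, the user downloads the database and accepts if it is consistent with $Y$. If the received message $w$ is wrong, then for any values of the other coefficients at most one value of $c_w$ passes this test. The protocol is thus $\delta$-verifiable with $\delta=1/(q-1)$, and $C_{\mathrm{sca}}=1/K$.

For the linear case, let $T$ be an indeterminate. Let $V$ be an $\F$-linear space of vectors $Z(T)=Z'+TZ''$ with $Z',Z''\in\F^K$. We say that $V$ \emph{serves} $w$ if it contains a vector
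\begin{equation}\label{eq:serve}
\alpha(T)\,e_w+\beta(T)\,u,
\end{equation}
where $\alpha,\beta$ are linearly independent polynomials of degree at most $1$, and $u\in\F^K$ has exactly $M-1$ nonzero entries outside position $w$. We call $V$ a \emph{$(K,M)$-system} if it serves every $w\in[K]$.

\subsubsection*{Divide-and-Check Template} Given a $(K,M)$-system $V$, the template has four steps.

\textit{Step 1:} For each $w$, fix a vector of the form~\eqref{eq:serve} in $V$. Absorbing $u_w\beta$ into $\alpha$, assume that $u_w=0$.

\textit{Step 2:} Let $c^w=u+\lambda e_w$, where $\lambda$ is uniform over $\F^\times$.

\textit{Step 3:} Identify $\F^m$ with the polynomials in $T$ of degree less than $m$. For each $Z$ in a basis of $V$, the answer contains the $m+1$ coefficients of $\sum_iZ_i(T)\,x_i(T)$, where $Z_i$ is the $i$th entry of $Z$.

\textit{Step 4:} Decoder $w$ forms the linear combination $a$ of the received polynomials that corresponds to the vector of Step~1. It outputs the polynomial $\xi$ of degree less than $m$ that satisfies
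\[
(\alpha-\lambda\beta)\,\xi=a-\beta y,
\]
and rejects if there is none.

\begin{lemma}\label{lem:divide}
The Divide-and-Check template is linear, has error at most $m/(q-1)$, and satisfies $H(f(X))\leq(1+1/m)L\dim V$.
\end{lemma}

\begin{proof}
Linearity and the entropy bound follow from Step~3. For the honest answer, $a=\alpha x_w+\beta\,(u\cdot x)$. Thus $a-\beta y=(\alpha-\lambda\beta)x_w$, and the decoder outputs $x_w$.

Any fixed answer changes $a$ by a polynomial $\Delta$ of degree at most $m$, which does not depend on $\lambda$. A wrong output $\xi$ requires $\Delta=(\alpha-\lambda\beta)(\xi-x_w)\neq0$. The polynomials $\alpha-\lambda\beta$ are nonzero and pairwise non-proportional. Among those of degree $1$, at most $\deg\Delta$ divide $\Delta$. At most one is constant, and it can qualify only if $\deg\Delta<m$. Hence at most $m$ values of $\lambda$ lead to a wrong output.
\end{proof}

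By Lemmas~\ref{lem:template} and~\ref{lem:divide}, it remains to construct $(K,M)$-systems of dimension at most $r(K,M)$ over arbitrarily large fields. From here on, $q$ is a sufficiently large prime with $q\equiv1\pmod{4\cdot K!}$. There are infinitely many such primes by Dirichlet's theorem.

A \emph{seed} of a $(K,M)$-system is a member of the form $\alpha v+\beta v'$, where $\alpha,\beta$ are linearly independent polynomials of degree at most $1$, and $v,v'\in\F^K$ both have weight $M-2$. We use four operations on systems. Vectors are padded with zeros when coordinates are added.
\begin{itemize}
\item[(O1)] The direct sum of a $(K,M)$-system and a $(K',M)$-system is a $(K+K',M)$-system.
\item[(O2)] Adding $Te_{K+1}+u$ to a $(K,M)$-system, where $u\in\F^K$ has weight $M-1$, gives a $(K+1,M)$-system.
\item[(O3)] Deleting the last coordinate of a $(K+1,K+1)$-system gives a $(K,K)$-system.
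\item[(O4)] If a $(K,M)$-system has the seed $\alpha v+\beta v'$, then adding $\alpha(e_{K+1}+v)+\beta e_{K+2}$ gives a $(K+2,M)$-system with the same seed. Indeed, the added vector serves $K+2$. Subtracting the seed from it gives $\alpha e_{K+1}+\beta(e_{K+2}-v')$, which serves $K+1$.
\end{itemize}

Operation (O4) handles two more messages at the cost of one dimension. The next two lemmas supply the systems from which to start.

\begin{lemma}\label{lem:RS}
There is a $(2M-2,M)$-system of dimension $M-1$. It has a seed if $M\geq4$.
\end{lemma}

\begin{proof}
Let $k=M-1$, and let $a_1,\dots,a_{2k}\in\F$ be distinct. Let $V$ consist of the vectors
\[
\big(TP(a_1),\dots,TP(a_k),\,P(a_{k+1}),\dots,P(a_{2k})\big),
\]
where $P$ ranges over the polynomials of degree less than $k$. To serve $w$, take a nonzero $P$ that vanishes at the other $k-1$ points in the same half as $a_w$. It is then nonzero at $a_w$ and at all $k$ points of the other half. If $k\geq3$, a quadratic with roots $a_1$ and $a_{2k}$ gives a seed.
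\end{proof}

\begin{lemma}\label{lem:core}
For $M\geq4$ and $n=\lceil M/2\rceil$, there is a $(2n,M)$-system of dimension at most $n$. It has a seed if $M\geq7$. There is also an $(8,6)$-system of dimension at most $4$.
\end{lemma}

\begin{proof}
We describe a construction for general $n$ and $M$, and then choose its parameters. Group $[2n]$ into the pairs $\{i,n+i\}$, and let $\bar w$ be the partner of $w$. Take $\tau_1,\dots,\tau_n\in\F\setminus\{0,1,-1\}$, $\kappa\in\F^\times$, and $\gamma_1,\dots,\gamma_n\in\F$. Set
\[
t_i=\tau_i,\qquad t_{n+i}=1/\tau_i,\qquad s_i=\tau_i+1/\tau_i,\qquad\gamma_{n+i}=\gamma_i,
\]
and let $t=(t_1,\dots,t_{2n})$. Sums over $i$ run over $[n]$. Suppose that:
\begin{itemize}
\item[(a)] $\sum_i\gamma_i=0$ and $\sum_i\gamma_is_i=1-1/\kappa$;
\item[(b)] $\gamma_w\neq0$ and $1+\gamma_w(\kappa t_w-t_{\bar w})\neq0$ for all $w$;
\item[(c)] for each $w$, exactly $2n-M$ indices $l\notin\{w,\bar w\}$ satisfy $t_l=\kappa t_w$.
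\end{itemize}
Define $\sigma(T)\triangleq\kappa T\one-t$ and
\[
Z^w\triangleq(T-t_w)\,e_w+(T-t_{\bar w})\big(e_{\bar w}+\gamma_w\,\sigma(t_w)\big).
\]
Let $V$ be the span of $\sigma,Z^1,\dots,Z^{2n}$. We have $t_w\neq t_{\bar w}$, so by (b) and (c) the vector $Z^w$ has the form~\eqref{eq:serve}. Thus $V$ is a $(2n,M)$-system.

We next bound its dimension. Any vector $Z(T)$ with entries of degree at most $1$ satisfies, for all $a,b\in\F$,
\begin{equation}\label{eq:interp}
(a-b)\,Z(T)=(T-b)\,Z(a)-(T-a)\,Z(b).
\end{equation}
Hence $Z^w-Z^{\bar w}=\gamma_w(t_w-t_{\bar w})\,\sigma$, and $V$ is spanned by $\sigma,Z^1,\dots,Z^n$. Expanding both sides shows that
\[
(T-1/\tau_i)\,\sigma(\tau_i)=\tau_i\,\sigma+s_i\,t-(Tt+\kappa\one).
\]
For $\mu\in\F^n$, let $\rho_\mu\triangleq\sum_i\mu_i\big((T-t_i)e_i+(T-t_{n+i})e_{n+i}\big)$. Whenever $\sum_i\mu_i\gamma_i=0$, it follows that
\begin{equation}\label{eq:sum}
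\sum_i\mu_iZ^i=\rho_\mu+\Big(\sum_i\mu_i\gamma_is_i\Big)t+\Big(\sum_i\mu_i\gamma_i\tau_i\Big)\sigma .
\end{equation}
Take all $\mu_i=1$. By (a), the first two terms on the right add up to $T\one-t/\kappa=\sigma/\kappa$. So $\sum_iZ^i$ is a multiple of $\sigma$, and $\dim V\leq n$.

Conditions (a) and (b) can be met whenever the list $s_1,\dots,s_n$ still has two distinct values after any one entry is removed. Indeed, each $\gamma_i$ is then uniform over $\F$ in a uniformly random solution of (a), and so (b) fails with probability at most $3n/q<1$. We now choose the parameters.

\textit{Case 1 ($M\geq5$ and $n=\lceil M/2\rceil$):} Let $\zeta\in\F$ have order $4n$, and let $\tau_i=\zeta^{2i-1}$. The $t_w$ are the $2n$ distinct odd powers of $\zeta$. The $n\geq3$ values $s_i$ are therefore distinct, and (a) and (b) can be met. If $M$ is even, take $\kappa=\zeta$. Then $\kappa t_w$ is an even power of $\zeta$, and (c) holds. If $M$ is odd, take $\kappa=\zeta^4$. Then $\kappa t_w=t_l$ for exactly one $l$, and $l\neq w$. Also $l\neq\bar w$, because $\zeta^{j+4}=\zeta^{-j}$ means $j+2\equiv0\pmod{2n}$, which is impossible for odd $j$. So (c) holds again.

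Now let $M\geq7$, so that $n\geq4$. Since $s_2,\dots,s_n$ are distinct and $n-1\geq3$, the same counting argument gives nonzero $\mu_2,\dots,\mu_n$ such that, with $\mu_1=0$,
\[
\sum_i\mu_i\gamma_i=\sum_i\mu_i\gamma_is_i=0 .
\]
By~\eqref{eq:sum}, $\rho_\mu\in V$. The vector $\rho_\mu(a)$ has weight $2n-2$ if $a$ is none of the $t_w$, and has weight $2n-3$ if $a\in\{t_2,t_{n+2}\}$. For either parity of $M$, there are thus $a\neq b$ such that $\rho_\mu(a)$ and $\rho_\mu(b)$ have weight $M-2$. By~\eqref{eq:interp}, $\rho_\mu$ is a seed.

\textit{Case 2 ($M=4$ and $n=2$):} Take $(\tau_1,\tau_2)=(2,-2)$, $\kappa=2$, and $(\gamma_1,\gamma_2)=(\frac1{10},-\frac1{10})$. Then (a) holds, the second expression in (b) equals $\frac{27}{20}$ or $\frac9{10}$, and $\kappa t_w\in\{\pm1,\pm4\}$ is never an entry of $t$.

\textit{Case 3 ($M=6$ and $n=4$):} Take $(\tau_1,\dots,\tau_4)=(2,2,-2,-2)$ and $\kappa=-1$. Each value $-t_w$ occurs in $t$ exactly twice, both times outside the pair of $w$, so (c) holds. The $s_i$ are $\frac52,\frac52,-\frac52,-\frac52$, so (a) and (b) can be met.
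\end{proof}

\begin{lemma}\label{lem:all}
For all $2\leq M\leq K$, there is a $(K,M)$-system of dimension at most $r(K,M)$.
\end{lemma}

\begin{proof}
There are three cases.

\textit{Case 1 ($M\neq3$ and $K$ even):} We need dimension $K/2$. For $M=2$, apply (O1) to copies of the $(2,2)$-system of Lemma~\ref{lem:RS}. For $M\geq7$, apply (O4) repeatedly to the system of Lemma~\ref{lem:core}. For $4\leq M\leq6$ and $K\geq2M-2$, apply (O4) repeatedly to the system of Lemma~\ref{lem:RS}. The remaining pairs $(K,M)$ are $(4,4)$, $(6,5)$, $(6,6)$, and $(8,6)$, and Lemma~\ref{lem:core} covers them.

\textit{Case 2 ($M\neq3$ and $K$ odd):} If $M<K$, apply (O2) to the $(K-1,M)$-system of Case~1. If $M=K$, apply (O3) to the $(K+1,K+1)$-system of Case~1. The dimension is at most $(K+1)/2$.

\textit{Case 3 ($M=3$):} Lemma~\ref{lem:RS} gives a $(4,3)$-system of dimension $2$. Applying (O3) to the $(4,4)$-system gives a $(3,3)$-system of dimension at most $2$. By (O1), these yield dimension at most $\lceil K/2\rceil$ for $K\equiv0,3\pmod4$. Starting from a multiple of $4$, one application of (O2) gives $\lceil K/2\rceil$ for $K\equiv1\pmod4$, and two applications give $K/2+1$ for $K\equiv2\pmod4$.
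\end{proof}

Lemmas~\ref{lem:template}, \ref{lem:divide}, and~\ref{lem:all} give, for every $m$ and every $\delta>0$, a $\delta$-verifiable linear protocol of rate at least $\frac{m}{m+1}\cdot\frac1{r(K,M)}$. Letting $m$ grow shows that $C_{\mathrm{lin}}\geq1/r(K,M)$, and Theorem~\ref{thm:linear} is proved.

\end{document}
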